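\documentclass[amsmath,amssymb,aps]{revtex4-2}

\usepackage{amsthm}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newcommand{\mean}[1]{\left\langle#1\right\rangle}
\newcommand{\G}{\mathcal{G}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Critical Tax for the Birth of a Dining Club in the Kolkata Paise Restaurant Problem with Freeloaders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Kolkata Paise Restaurant Problem, a dining club that taxes its members to feed the unlucky ones needs a critical mass to withstand freeloaders. We ask whether such a club can grow from a single founder. A fixed proportion $b\in(0,1)$ of $N$ agents each found a club, and the others are free. A proportion $\phi$ of the hungry free agents freeload, spreading evenly over the surviving clubs. Agents change groups by a linear imitation rule whose drift is the replicator dynamic. As $N\to\infty$, we prove a sharp threshold at the effective tax rate $\kappa_c=C_*[\phi^{-1}\ln\frac{1}{1-b}+\ln\ln N]\sqrt{\ln N/N}$, with an explicit constant $C_*\approx0.245$. With probability tending to one, a single club absorbs the whole population below the threshold, and every club dissolves above it. For fixed $\phi$, the leading order of the threshold depends on neither $b$ nor $\phi$. The mechanism is that the doomed clubs act as decoys, which keep the freeloaders away from the eventual winner while it grows.
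\end{abstract}

\maketitle

\section{Introduction}

In the Kolkata Paise Restaurant Problem (KPRP) \cite{CCCM09}, each of $N$ agents picks one of $N$ restaurants, and a restaurant feeds just one of its visitors, selected at random. We take the restaurants to be equally ranked. Independent uniform choices then feed a proportion close to $1-1/e$ of the agents, and much of the literature is about doing better; see \cite{GCMC10,CCGM17}.

Harlalka, Belmonte and Griffin \cite{HBG23} proposed dining clubs, whose members visit distinct restaurants and pay a food tax that supports those who go hungry. Without cheating, the replicator dynamic carries everyone into the club. When outsiders can help themselves to the pooled food, an unstable fixed point appears, and a club below it collapses. Competition between two clubs is studied in \cite{HBG23,HG25}. These papers leave a prior question unasked. A new club has one member and is far below the critical mass, so how much tax and how much cheating can there be if any club is to get started?

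The fixation of a single rare type that does better when it is common is a classical subject \cite{K62,NSTF04,AM10}. The closest work with many types concerns the 3-Majority consensus dynamics \cite{CMRSS24,SS25,D26}, whose drift has the same leading form as that of small untaxed clubs. Cooper et al.\ \cite{CMRSS24} placed its worst-case consensus time between the orders $\sqrt{N/\ln N}$ and $\sqrt N\ln^{3/2}N$, in units of $N$ updates. Freeloaders introduce a feedback that is absent from these models: each club that dissolves passes its freeloaders on to the survivors. The resulting picture combines two ideas from ecology, the dilution of predation \cite{FT81} and evolutionary rescue \cite{GH95}.

In this paper, a fixed proportion $b\in(0,1)$ of the agents each found a club. We use the meal sizes of \cite{HBG23}, with the freeloaders divided evenly among the surviving clubs, and the linear imitation rule of \cite{TCH05}. For this model we prove the following, with probability tending to one as $N\to\infty$:
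\begin{enumerate}
\item There is a sharp and explicit boundary in the plane of tax rate and cheating rate. On one side, some club absorbs the population. On the other, all clubs dissolve. Both rates may depend on $N$ in any way.
\item For every fixed positive cheating rate, the critical tax is asymptotic to $C_*\sqrt{\ln N/N}\,\ln\ln N$, where $C_*\approx0.245$ depends neither on the cheating rate nor on $b$.
\item Under the equalizing tax of \cite{HBG23}, the critical cheating rate is asymptotic to $eC_*\ln\frac1{1-b}\sqrt{\ln N/N}$.
\item If the cheating rate is fixed and the tax is a fixed fraction $\alpha_0\in(0,1)$ of its critical value, the clubs almost disappear before one of them wins. Their combined share of the population falls to $(\ln N)^{-\alpha_0+o(1)}$.
\end{enumerate}

\Cref{sec:Model} sets up the model and states the threshold. \Cref{sec:Sizes} bounds the number and sizes of the clubs. In \cref{sec:Erosion} we compute how fast freeloading wears the clubs down, and in \cref{sec:Emergence} how long chance takes to produce a large one. The two are combined in \cref{sec:Outcome}, and \cref{sec:Conclusions} discusses limitations and open questions.

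\section{Mathematical Model}\label{sec:Model}

Let $g_0$ be the number of free agents and $g_1,g_2,\dots$ the club sizes, with total $N$. Sums and products over $i$ run over the non-empty clubs. Write $\beta_i=g_i/N$, $\beta=\sum_i\beta_i$ and $\nu=1-\beta$. Let $K$ be the number of non-empty clubs and $M$ the largest club size. Initially there are $\lfloor bN\rfloor$ clubs of size one.

Each club visits a uniformly random set of distinct restaurants, and each free agent a uniformly random restaurant, all independently. An agent with $j$ rivals eats with probability $\int_0^1(1-s)^j\,ds$. Hence a member of club $i$ eats with probability $p_i=p(\beta_i)$, and a free agent with probability $p_0=p(1/N)$, where
\begin{equation*}
p(y)=\int_0^1\frac{Q(s)}{1-ys}\,ds,\qquad Q(s)=\left(1-\frac sN\right)^{g_0}\prod_i(1-\beta_is).
\end{equation*}
Every sub-product of the factors of $Q(s)$ lies in $[1-s,1]$, so all these probabilities are at least $1/2$.

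Club $i$ levies the tax $\kappa_i=\min\{\kappa,1-p_i\}$, where $\kappa\in(0,1]$. The cap $1-p_i$ is the equalizing rate of \cite{HBG23}, so $\kappa=1$ gives exactly that policy. A proportion $\phi\in(0,1]$ of the hungry free agents freeload undetected, and each picks a non-empty club uniformly. Every club therefore expects $F=\phi(1-p_0)g_0/K$ freeloaders. As in \cite{HBG23}, we divide the expected pool by the expected number of claimants. The food lost by club $i$ and the mean meal sizes are then
\begin{equation*}
\ell_i=\frac{\kappa_ip_ig_iF}{F+(1-p_i)g_i},\qquad
\mean{S_i}=p_i-\frac{\ell_i}{g_i},\qquad
\mean{S_0}=p_0+\frac1{g_0}\sum_i\ell_i,
\end{equation*}
with $\ell_i=0$ if $F=0$. All mean meal sizes lie in $[1/4,1]$. Transfers cancel in the population mean, so $\mean S=\nu p_0+\sum_i\beta_ip_i$.

For any two distinct groups $i,j\geq0$, one agent moves from $j$ to $i$ at rate
\begin{equation*}
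\frac{g_ig_j}{N}\cdot\frac{1+\mean{S_i}-\mean{S_j}}2 .
\end{equation*}
Then $g_i$ jumps by $\pm1$ at total rate $g_i(1-\beta_i)$, and its drift is $g_ir_i$, where $r_i=\mean{S_i}-\mean S$. This is the replicator dynamic with finite-population noise. Almost surely the chain ends with everyone in one group. If that group is a club, we call it a \textit{grand club}.

Define
\begin{equation*}
c=1-\frac2e,\qquad \Lambda=\ln\frac1{1-b},\qquad
\omega=\int_0^\infty\frac{dz}{\sqrt{z+z^4}}=\frac{\Gamma(1/6)\Gamma(1/3)}{3\sqrt\pi}\approx2.804,
\end{equation*}
and let
\begin{equation}
\kappa_c=C_*\left(\frac\Lambda\phi+\ln\ln N\right)\sqrt{\frac{\ln N}N},\qquad
C_*=\frac e{e-1}\sqrt{\frac{2c}{\omega^3}},\qquad
T_N=\sqrt{\frac{\omega^3N}{2c\ln N}}.
\label{eqn:Critical}
\end{equation}
The \textit{effective tax rate} is $\bar\kappa=\min\{\kappa,1/e\}$. It is asymptotically the rate paid while all clubs are small. We write whp for ``with probability tending to one as $N\to\infty$''.

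\begin{theorem}\label{thm:Main}
Fix $b\in(0,1)$, and let $\kappa,\phi\in(0,1]$ depend arbitrarily on $N$.
\begin{enumerate}
\item[(i)] If $\limsup\bar\kappa/\kappa_c<1$, then whp a grand club forms, and it does so at time $(1+o(1))T_N$.
\item[(ii)] If $\liminf\bar\kappa/\kappa_c>1$, then whp every club dissolves.
\item[(iii)] If $\phi$ is fixed and $\kappa/\kappa_c\to\alpha_0\in(0,1)$, then whp $\min_t\beta(t)=(\ln N)^{-\alpha_0+o(1)}$.
\end{enumerate}
\end{theorem}

Results 2 and 3 of the introduction follow by fixing $\phi$ and by setting $\kappa=1$, respectively. The proof uses the quantities
\begin{equation*}
L=\tfrac12\ln N,\qquad\theta=\sqrt{\frac N{cL}},\qquad m=\theta L,\qquad
s_*=\tfrac12\omega^{3/2}\approx2.35,\qquad a=(1-1/e)\bar\kappa .
\end{equation*}
Times are measured against $\theta$ and club sizes against $m$. If $g=zm$, then $cg/N=z/\theta$ and $cg^2/N=Lz^2$. We will see that a large club needs time $T_N=s_*\theta$ to appear, while freeloaders need time
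\begin{equation*}
T(\alpha)=\frac1a\left(\frac\Lambda\phi+\alpha\ln L\right)
\end{equation*}
to reduce $\beta$ to $L^{-\alpha}$. The small clubs shield a large one for $\alpha<1$, but not for $\alpha>1$. Since $T(1)/T_N\sim\kappa_c/\bar\kappa$, the theorem describes the outcome of this race.

Throughout, $N$ is large, $C$ denotes constants independent of $N$, and $\G$ is the generator of the chain. We often use the identity
\begin{equation}
\G e^{ug_i}=g_ie^{ug_i}\left[r_i\sinh u+(1-\beta_i)(\cosh u-1)\right].
\label{eqn:Exp}
\end{equation}

\begin{lemma}\label{lem:Payoffs}
Let $\gamma=1/N+\sum_i\beta_i^2$ and $f=\phi g_0/K$. For non-empty groups,
\begin{gather}
c\beta_i-\gamma\leq p_i-\mean S\leq\frac{c\beta_i}{1-\beta_i},\qquad
\frac{\beta_i-1/N}6\leq p_i-p_0\leq\frac{\beta_i}2,\label{eqn:Advantage}\\
r_i-r_j\geq\frac{\beta_i-\beta_j}{12}\quad\text{for clubs with }g_i\geq g_j,\label{eqn:Order}\\
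\sum_i\ell_i\leq3\kappa\phi N.\label{eqn:TotalLoss}
\end{gather}
If $M=o(N)$, then uniformly in $i$,
\begin{equation}
\ell_i=(1+o(1))\frac{afg_i}{f+g_i}.\label{eqn:Loss}
\end{equation}
\end{lemma}

\begin{proof}
We have $e^{-s}-\gamma/2\leq Q(s)\leq e^{-s}$, $\int_0^1se^{-s}ds=c$, and
\begin{equation*}
p(y)-p(y')=(y-y')\int_0^1\frac{sQ(s)}{(1-ys)(1-y's)}\,ds.
\end{equation*}
Taking $y'=0$ gives $\beta_i(c-\gamma/4)\leq p_i-p(0)\leq c\beta_i/(1-\beta_i)$ and $0\leq\mean S-p(0)\leq\gamma/2$. When $y$ and $y'$ belong to two different factors of $Q$, the integral lies in $[1/6,1/2]$. This proves \cref{eqn:Advantage} and shows that $p_i-p_j\geq(\beta_i-\beta_j)/6$. If $M=o(N)$, all eating probabilities tend uniformly to $1-1/e$, which gives \cref{eqn:Loss}.

Regard $\ell_i/g_i=\kappa_ip_iw$, where $w=F/[F+(1-p_i)g_i]$, as a function of $g_i$ and $p_i$. It is non-increasing in $g_i$. Its derivative in $p_i$ is at most $(1-p_i)w+p_iw(1-w)\leq w-w^2/2\leq1/2$. This proves \cref{eqn:Order}. Finally, $p_i\leq\int_0^1e^{-\nu s}ds\leq1-\nu/3$, so $\ell_i\leq3\kappa F/\nu$ when $\nu>0$, and \cref{eqn:TotalLoss} follows.
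\end{proof}

\section{Club Sizes Before a Takeover}\label{sec:Sizes}

Let $\tau$ be the smaller of $3\theta$ and the first time at which $M\geq mL^5$. \Cref{eqn:Loss} applies up to time $\tau$. The two lemmas of this section hold for all $\kappa$ and $\phi$, because they use only the upper bound $r_i\leq c\beta_i/(1-\beta_i)$.

\begin{lemma}\label{lem:Tail}
For every $\eta>0$ there is a constant $A\geq1$ such that, with probability at least $1-\eta$, at all times $t\leq\tau$,
\begin{equation}
\sum_{i:\,g_i>h}\beta_i\left(1+\frac{g_i}\theta\right)\leq Ae^{-h/(A\theta)}+L^{-3}\quad\text{for all }h\geq0.
\label{eqn:Regular}
\end{equation}
\end{lemma}

\begin{proof}
Let $u(t)=e^{-3t/\theta}/\theta$. While $g_i\leq m$, \cref{eqn:Exp} is at most $3ug_ie^{ug_i}/\theta$. Thus $e^{u(t)g_i(t)}-1$, stopped when $g_i$ first reaches $m$, is a supermartingale. The sum of these processes over all clubs starts below $2N/\theta$. With probability at least $1-\eta$, it never exceeds $2N/(\eta\theta)$.

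For $t\leq3\theta$ we have $u\geq\delta/\theta$, where $\delta=e^{-9}$. So at most $C(N/\theta)e^{-\delta L}$ clubs have reached $m$. Up to time $\tau$, they contribute at most $CL^{12}e^{-\delta L}\leq L^{-3}$ to the left side of \cref{eqn:Regular}. For the other clubs, apply the inequality $y(1+y)\leq Ce^{-y/2}(e^y-1)$ with $y=\delta g_i/\theta$, and sum.
\end{proof}

Call a state \textit{regular} if it satisfies \cref{eqn:Regular}. Taking $h=0$ shows that a regular state has
\begin{equation}
\gamma\leq\frac C{\theta L}.\label{eqn:Gamma}
\end{equation}
Since $\eta$ is arbitrary, in proving a statement whp we may fix $A$ and discard the event that an irregular state occurs by time $\tau$.

\begin{lemma}\label{lem:Small}
Start the chain in any state, and let $0<u,h\leq\theta$.
\begin{enumerate}
\item[(a)] The expected number of clubs left after time $u$ is at most $13\beta N/u$.
\item[(b)] The expected total time that a given club spends at sizes in $[1,h]$ is at most $4h$.
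\end{enumerate}
\end{lemma}

\begin{proof}
While $g_i\leq\theta$ we have $r_i\leq2/(\theta L)$. For (a), let $w(t)=[1+(u-t)/8]^{-1}$ on $[0,u]$, so that $1/\theta\leq w\leq1$ and $w'=w^2/8$. By \cref{eqn:Exp}, $\G(1-e^{-wg_i})\leq-w^2g_ie^{-wg_i}/4$. Hence $1-e^{-w(t)g_i(t)}$ is a supermartingale until $g_i\geq\theta$. It starts below $8g_i(0)/u$, and it ends at or above $1-1/e$ if the club reaches $\theta$ or survives to time $u$. The survival probability is therefore at most $13g_i(0)/u$.

For (b), we may take $h$ to be an integer. The function $H(g)=\sum_{k=1}^g\sum_{j=k}^h1/j$ takes values in $[0,h]$ and is constant for $g\geq h$. On $[1,h]$ its second difference is $-1/g$, so
\begin{equation*}
\G H(g_i)\leq\frac{2g_i}{\theta L}\left(1+\ln\frac h{g_i}\right)-\frac{1-\beta_i}2\leq-\frac14 .
\end{equation*}
Elsewhere $\G H(g_i)=0$. Dynkin's formula gives the claim.
\end{proof}

\section{Freeloading and the Loss of Small Clubs}\label{sec:Erosion}

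The drift of the combined share $\beta$ is
\begin{equation}
\sum_i\beta_ir_i=\nu\sum_i\beta_i(p_i-p_0)-\frac1N\sum_i\ell_i,
\label{eqn:BetaDrift}
\end{equation}
and the first term on the right lies between $0$ and $\sum_i\beta_i^2$. Let $\tilde\beta(t)$ be $\beta(0)$ plus the time integral of this drift. The martingale $\beta-\tilde\beta$ gains variance at rate at most $1/N$. By Doob's inequality, whp
\begin{equation}
|\beta(t)-\tilde\beta(t)|\leq N^{-1/5}\quad\text{for all }t\leq4\theta.\label{eqn:Noise}
\end{equation}

Fix $\epsilon\in(0,1/20)$. Consider a regular state up to time $\tau$ with $\beta\geq L^{-2}$, and put
\begin{equation*}
h=A\theta\ln\frac A{\epsilon\beta}=O(\theta\ln L).
\end{equation*}
The right side of \cref{eqn:Regular} is then at most $2\epsilon\beta$. Using \cref{eqn:Loss} for the second line, we obtain
\begin{gather}
K\geq\frac{\beta N}{2h},\qquad\sum_i\beta_i^2\leq\frac{(h+\theta)\beta}N=o(\beta/\theta),\label{eqn:Count}\\
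\frac{(1-3\epsilon)\beta}{1/a+h/(af)}\leq\frac1N\sum_i\ell_i\leq(1+o(1))\,a\min\{\beta,\phi\nu\}.\label{eqn:Sandwich}
\end{gather}
The loss is limited by the number of freeloaders through $\phi\nu$, and by the tax collected through $\beta$. These two limits produce the two terms of $T(\alpha)$.

\begin{lemma}\label{lem:Erosion}
Fix $\alpha\in(0,2]$ and $\delta>0$, and let $\sigma_\alpha$ be the first time at which $\beta\leq L^{-\alpha}$.
\begin{enumerate}
\item[(a)] Whp $\sigma_\alpha>\min\{\tau,(1-\delta)T(\alpha)\}$.
\item[(b)] If $T(\alpha)\leq3\theta$ for all large $N$, then whp $\min\{\sigma_\alpha,\tau\}\leq T(\alpha)+\delta\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We consider only times up to $\min\{\sigma_\alpha,\tau\}$, and assume regularity and \cref{eqn:Noise}. Then $\tilde\beta\sim\beta$. By \cref{eqn:BetaDrift,eqn:Count}, $\beta$ cannot rise by more than a factor $1+o(1)$ over any interval. In particular $\nu\geq1-b-o(1)$ and $1-\tilde\beta\sim\nu$.

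For (a), \cref{eqn:Sandwich} shows that $\ln(1-\tilde\beta)$ rises at rate at most $(1+o(1))a\phi$, and that $\ln\tilde\beta$ falls at rate at most $(1+o(1))a$. Fix $b'\in(0,b)$. The fall from $b$ to $b'$ takes time at least $(1-o(1))[\Lambda+\ln(1-b')]/(a\phi)$. The fall from $b'$ to $L^{-\alpha}$ takes time at least $(1-o(1))\alpha\ln L/a$. Taking $b'$ small proves (a).

For (b), the hypothesis gives
\begin{equation}
a\phi\theta\geq\Lambda/3,\qquad a\theta\to\infty.\label{eqn:Heavy}
\end{equation}
Let $j_0$ be a large constant. We treat the fall of $\beta$ to $e^{-j_0}$ first, and during this fall $h\leq C\theta$. By passing to subsequences, we may assume that $a\phi\theta$ either tends to infinity or is bounded.

Suppose $a\phi\theta\to\infty$. By \cref{lem:Small}(a), $K(\epsilon\theta)$ has mean $O(N/\theta)$, and $K$ never increases. So from time $\epsilon\theta$ on, $af=a\phi\nu N/K$ is whp bounded below by a quantity tending to infinity. Thus $1/a+h/(af)=o(\theta)$. By \cref{eqn:Sandwich}, the fall ends by time $\epsilon\theta+o(\theta)$.

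Suppose instead that $a\phi\theta$ is bounded, so that $\phi\to0$. \Cref{eqn:Count} gives $K\geq N/(C\theta)$ and $f\leq C\phi\theta$. Let $K'$ count the non-empty clubs of size at most $\sqrt\phi\,\theta$. Every larger club loses $(1+o(1))af$, so
\begin{equation*}
\frac d{dt}\ln(1-\tilde\beta)\geq(1-o(1))\,a\phi\left(1-\frac{K'}K\right)-o(1/\theta).
\end{equation*}
The two parts of \cref{lem:Small} bound the mean of $\int_{\epsilon\theta}^\infty K'\,dt$ by $4\sqrt\phi\,\theta\cdot13N/(\epsilon\theta)=o(N)$. Hence whp the integral of $K'/K$ from time $\epsilon\theta$ to the end of the fall is $o(\theta)$. Since $\ln(1-\tilde\beta)$ can rise by at most $\Lambda+o(1)$, the fall ends by time $\Lambda/(a\phi)+2\epsilon\theta$. This bound therefore holds in both cases.

Now divide the remaining time into stages. For $j_0\leq j\leq\alpha\ln L$, stage $j$ starts when $\beta$ first falls to $e^{-j}$ and ends when it first falls to $e^{-j-1}$. Wait for time $\theta e^{-j/3}$ from its start. By \cref{lem:Small}(a) and Markov's inequality, we then have $K\leq(N/\theta)e^{-j/3}$, except with probability $13e^{-j/3}$. The sum of these probabilities is arbitrarily small when $j_0$ is large. For the rest of the stage, \cref{eqn:Heavy} gives $af\geq\Lambda e^{j/3}/6$, so
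\begin{equation*}
\frac1a+\frac h{af}\leq\frac1a+C\theta je^{-j/3}\leq\theta,
\end{equation*}
where $C$ does not depend on $j_0$. By \cref{eqn:BetaDrift,eqn:Count,eqn:Sandwich}, the stage lasts at most
\begin{equation*}
\theta e^{-j/3}+(1+5\epsilon)\left(\frac1a+C\theta je^{-j/3}\right).
\end{equation*}
For large $j_0$, these durations sum to at most $(1+5\epsilon)\alpha\ln L/a+\epsilon\theta$. The total time is at most $T(\alpha)+18\epsilon\theta$, and $\epsilon$ is arbitrary.
\end{proof}

\section{Emergence of a Large Club}\label{sec:Emergence}

At times of order $\theta$, a club of size comparable to $m$ is a rare fluctuation. We estimate its probability by the usual methods of large deviation theory, exponential supermartingales and a change of measure \cite{FW12}. For $E>0$, set
\begin{equation*}
V(z)=\sqrt{z^4+2Ez},\qquad\psi(z)=\frac{V-z^2}z=\frac{2E}{V+z^2}.
\end{equation*}
The function $\psi$ is decreasing and satisfies $z^2\psi+z\psi^2/2=E$. By rescaling $z$, the integral $\int_0^\infty\psi\,dz$ is proportional to $E^{2/3}$, and its derivative in $E$ is $\int_0^\infty dz/V$. Also $(V-z^2)^2/(2zV)=\psi-E/V$. Therefore
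\begin{equation}
s(E):=\int_0^\infty\frac{dz}V=\frac\omega{(2E)^{1/3}},\qquad
\int_0^\infty\psi\,dz=\frac32Es(E),\qquad
\int_0^\infty\frac{(V-z^2)^2}{2zV}\,dz=\frac12Es(E).
\label{eqn:Action}
\end{equation}
At $E_*=2/s_*$ we have $s(E_*)=s_*$, and the last two integrals equal $3$ and $1$.

\begin{lemma}\label{lem:NotBefore}
For every $s<s_*$ there is a constant $R\geq1$ such that, for any $\kappa$ and $\phi$, whp $M<Rm$ up to time $s\theta$.
\end{lemma}

\begin{proof}
Take $E=E_*$ and $\Phi(z)=\int_0^z\min\{\psi(y),\psi(\delta)\}\,dy$. Since $1+Es<3$, we can choose $\delta>0$ and $R\geq1$ with $\Phi(R)>1+Es$. Let $z=g_i/m\leq R$. By concavity, a jump of $\pm1$ changes $L\Phi(z)$ by at most $\pm\Phi'(z)/\theta$. As in \cref{eqn:Exp},
\begin{equation*}
\G e^{L\Phi}\leq(1+o(1))\frac L\theta\left(z^2\Phi'+\tfrac12z\Phi'^2\right)e^{L\Phi}
\leq(1+o(1))\frac L\theta\min\{E,Cz\}\,e^{L\Phi}.
\end{equation*}
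For $z\geq L^{-1/2}$ we have $1-e^{-L\Phi}=1-o(1)$. For smaller $z$, concavity gives $1-e^{-L\Phi}\geq z\sqrt L/2$. In both cases $H=e^{L\Phi}-1$ satisfies $\G H\leq(E+o(1))LH/\theta$.

Initially $H=O(1/\theta)$. By optional stopping, the expected number of clubs that reach $Rm$ by time $s\theta$ is at most
\begin{equation*}
\frac{CN}\theta e^{L[Es-\Phi(R)+o(1)]}=e^{L[1+Es-\Phi(R)+o(1)]}\to0. \qedhere
\end{equation*}
\end{proof}

For the converse we must allow a club to lose some food. The next lemma shows that a loss of $L^q$ with $q<1$ is harmless.

\begin{lemma}\label{lem:OneClub}
Fix $s>s_*$, $R\geq1$ and $q\in(0,1)$. Put $D=L^q$, $y_0=\lfloor\theta/L^5\rfloor$, $y_1=\lceil\theta/L^4\rceil$ and $y_2=\lceil Rm\rceil$. Let $Y$ be the birth-death chain started at $y_1$ and absorbed at $y_0$ and $y_2$, with total jump rate $y(1-y/N)$ and drift $d(y)=cy^2/N-D$. There is a constant $\delta>0$ such that, for large $N$, $Y$ reaches $y_2$ by time $s\theta$ with probability at least $e^{-(1-\delta)L}$.
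\end{lemma}

\begin{proof}
Choose $E<E_*$ with $s(E)<s$, and note that $I=Es(E)/2<1$. Write $z=y/m$. Let $\tilde Y$ be defined like $Y$, but with drift $\tilde d=LV(z)+D$. Suppose that $H'>0$ and $|yH''|\leq CH'$ on $[y_0,y_2]$. Since $\tilde d\geq D\to\infty$, Taylor's formula shows that the generator of $\tilde Y$ satisfies
\begin{equation*}
\tilde\G H=(1+O(1/y))\,\tilde dH'+O(H')=(1+o(1))\,\tilde dH'.
\end{equation*}
We apply this three times. The condition on $H''$ holds each time because the logarithms of $V$ and of $V-z^2=2Ez/(V+z^2)$ have bounded derivatives with respect to $\ln z$.

First take $H=-1/y$. Then $1/\tilde Y$ is a supermartingale, so $\tilde Y$ is absorbed at $y_0$ with probability at most $1/L$.

Next take $H'=1/\tilde d$. Until absorption, $H(\tilde Y)$ has drift $1+o(1)$, and its martingale part gains variance at rate $O(y/\tilde d^2)=O(\theta/L)$. Also $H(y_2)-H(y_1)\leq\theta s(E)$. By Chebyshev's inequality, $\tilde Y$ is whp absorbed by time $s\theta$. So the event in the lemma has probability $\tilde P=1-o(1)$ for $\tilde Y$.

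Finally take $H'=[L(V-z^2)^2/V+4D]/(2y)$. Since $\tilde d-d=L(V-z^2)+2D$, the Cauchy--Schwarz inequality gives $\tilde dH'\geq(\tilde d-d)^2/(2y)$. The two chains have equal total jump rates, and their drifts are uniformly $o(y)$. Hence the relative entropy $\mathcal D$ of the law of $\tilde Y$ with respect to that of $Y$ accrues at rate $(1+o(1))(\tilde d-d)^2/(2y)$. By Dynkin's formula and \cref{eqn:Action},
\begin{equation*}
\mathcal D\leq(1+o(1))[H(y_2)-H(y_0)]\leq(1+o(1))\left[LI+2D\ln\frac{y_2}{y_0}\right]=(I+o(1))L.
\end{equation*}
If $P$ is the probability of the event for $Y$, then $\mathcal D\geq\tilde P\ln(1/P)-\ln2$. Thus $P\geq e^{-(I+o(1))L}$.
\end{proof}

\section{Takeover and Collapse}\label{sec:Outcome}

We can now prove \cref{thm:Main}. We use the fact that $T(\alpha)/T(1)$ lies between $\alpha$ and $1$.

\subsection{Below the Critical Tax}

Assume $\limsup\bar\kappa/\kappa_c<1$. Since $T(1)\geq T_N$ and $\kappa\leq5a$, we have
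\begin{equation}
a\phi\leq\kappa\phi\leq\frac{C\ln L}\theta.\label{eqn:Light}
\end{equation}
Choose any $\alpha\in(0,1)$ with $\liminf T(\alpha)/T_N>1$. By \cref{lem:Erosion}(a), for every sufficiently small $\epsilon>0$, whp
\begin{equation}
\sigma_\alpha>\min\{\tau,(s_*+3\epsilon)\theta\}.\label{eqn:Shield}
\end{equation}
We also require $s_*+3\epsilon<3$. Let $\zeta$ be the earliest of $\tau$, $\sigma_\alpha$ and the first time at which the state is irregular.

\paragraph{The decoys:}
Before time $\zeta$, \cref{eqn:Count} gives $f\leq C\phi\theta L^\alpha\ln L$. By \cref{eqn:Loss,eqn:Light}, every club then has $\ell_i\leq2af\leq CL^\alpha\ln^2L$, however large it is. Put $D=L^{(1+\alpha)/2}$. With $z=g_i/m$, \cref{eqn:Advantage,eqn:Gamma} give
\begin{equation}
g_ir_i\geq Lz^2-Cz-D/2.\label{eqn:Shielded}
\end{equation}
Fix $R>1$. At sizes up to $y_2$, each club has the same total jump rate as the chain $Y$ of \cref{lem:OneClub}, and at least the same drift.

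\paragraph{One club escapes:}
Let $t_1=\theta/L$ and $t_2=(s_*+\epsilon)\theta$. By \cref{lem:Small}(a), whp $K(t_1)\leq NL^{3/2}/\theta$, so the clubs smaller than $y_1$ have $o(N/L)$ members in all. If $\zeta>t_1$, the clubs larger than $m$ also have $o(N/L)$ members, by \cref{eqn:Regular}, while $\beta\geq1/L$. Hence at least $N/(2Lm)=e^{L-o(L)}$ clubs have size at least $y_1$ at time $t_1$.

Let $P(t,y)$ be the probability that $Y$, started at $y$, reaches $y_2$ within time $t$, with $P=0$ for $y\leq y_0$. It is non-decreasing in $y$. Let $\zeta'$ be the earlier of $\zeta$ and the first time at which a club reaches $y_2$. By the backward equation and the comparison of drifts, each $P(t_2-t,g_i(t))$ has non-negative drift before $\zeta'$. Consider
\begin{equation*}
\Pi(t)=\prod_i\left[1-P(t_2-t,g_i(t))\right].
\end{equation*}
A transition changes at most two factors, and it changes them in opposite directions. The cross term in the generator is therefore non-positive, and $\Pi$ is a supermartingale until $\min\{\zeta',t_2\}$. If $\zeta'>t_2$, then $\Pi(t_2)=1$. On the other hand, \cref{lem:OneClub} shows that whp either $\zeta'\leq t_1$ or $\Pi(t_1)\leq\exp(-e^{\delta L-o(L)})$. Thus $\zeta'\leq t_2$ whp.

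If $\zeta'<\zeta$, follow the club that has reached $y_2$ until time $\zeta$ or until it falls to $m$. By \cref{eqn:Shielded}, its drift is at least $cg_i^2/(2N)$, so
\begin{equation*}
\G(1/g_i)\leq-\frac c{2N}+O(m^{-2})\leq-\frac c{4N}.
\end{equation*}
It falls to $m$ with probability at most $1/R$, and we follow it for an expected time at most $4\theta/R$. Since $R$ is arbitrary, $\zeta\leq(s_*+2\epsilon)\theta$ whp. Combining this with \cref{eqn:Shield} and \cref{lem:Tail,lem:NotBefore}, we find that whp
\begin{equation}
\tau=(1+o(1))T_N,\qquad M(\tau)\geq mL^5,\qquad\min_{t\leq\tau}\beta(t)>L^{-\alpha}.\label{eqn:Escape}
\end{equation}

\paragraph{Only one club remains:}
Consider the next $t_3=\theta/L^2$ units of time. By \cref{eqn:TotalLoss,eqn:BetaDrift,eqn:Noise,eqn:Light}, whp $\beta$ falls by only $o(1/L)$ in this period, so it stays above $2L^{-\alpha}/3$. Stop the process if $\beta<1/L$ or $M<mL^4$. In each state, give a largest club the label $1$. By \cref{eqn:Order},
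\begin{equation*}
r_1\geq\frac1\beta\sum_i\beta_ir_i\geq-\frac{3\kappa\phi}\beta\geq-\frac{CL\ln L}\theta,\qquad\text{while}\qquad\beta_1\geq\frac{L^4}\theta.
\end{equation*}
It follows that $\G(1/M)\leq-r_1/M+O(M^{-2})\leq L^2/(\theta M)$. So the probability of stopping because $M<mL^4$ is at most $e/L$.

Two effects now eliminate the rivals: weak clubs shrink, and ties between strong clubs break. They are treated separately for 3-Majority in \cite{CMRSS24,SS25}, and here we capture both with one function. For two clubs with $g_i\geq g_j\geq1$, let
\begin{equation*}
\Delta=g_i-g_j,\qquad U=(\Delta^2+144N)^{-1/2},\qquad w=\Delta^2U^2,\qquad\Psi_{ij}=\frac{g_ig_jU}{M^2}.
\end{equation*}
After a transition, $M$ is at least the new size of club $1$. We may therefore replace $M$ by $g_1$ in bounding $\G\Psi_{ij}$ from above.

The factors $g_i$, $g_j$ and $g_1^{-2}$ change by relative amounts $O(1/g_i)$, $O(1/g_j)$ and $O(1/M)$, at rates at most $g_i$, $g_j$ and $M$. The factor $U$ changes by a relative amount $O(N^{-1/2})$, and $U'''/U=O(N^{-3/2})$. Hence all cross terms and Taylor remainders contribute $O(N^{-1/2}+1/M)=o(\beta_1)$ to $\G\Psi_{ij}/\Psi_{ij}$.

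By \cref{eqn:Order}, the drift of $\Delta$ is $\Delta r_i+g_j(r_i-r_j)\geq\Delta(r_i+\beta_j/12)$. Its variance rate $v$ lies between $g_j/2$ and $4M$. Therefore
\begin{align*}
\frac{\G\Psi_{ij}}{\Psi_{ij}}
&\leq r_i+r_j-2r_1-w\left(r_i+\frac{\beta_j}{12}\right)+\frac{v(3w-1)(1-w)}{288N}+o(\beta_1)\\
&\leq-\frac{\beta_1-\beta_j}{12}-\frac{w\beta_j}{12}+\frac{v(3w-1)(1-w)}{288N}+o(\beta_1).
\end{align*}
The second line uses $r_i\leq r_1$, \cref{eqn:Order} and $r_1\geq-o(\beta_1)$. If $w\geq1/6$, its first two terms total at most $-\beta_1/72$, and the third is at most $\beta_1/144$. If $w<1/6$, the third term is at most $-\beta_j/1440$. In either case $\G\Psi_{ij}\leq-\beta_1\Psi_{ij}/2000$.

The sum of $\Psi_{ij}$ over all pairs of clubs starts below $N^2$, and it is at least $N^{-4}$ as long as two clubs survive. So the probability that two clubs survive for time $t_3$, without the process being stopped, is at most $N^6e^{-L^2/2000}\to0$.

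\paragraph{The free agents join:}
Whp we now have a single club, with $\beta\geq2L^{-\alpha}/3\geq1/L$. We claim that $\mean{S_1}-\mean{S_0}\geq\beta/9$ whenever $1/(2L)\leq\beta<1$. If $\nu\geq1/10$, then \cref{eqn:Advantage,eqn:TotalLoss} bound the difference below by $(\beta-1/N)/6-3\kappa\phi(1/\beta+10)$, which suffices by \cref{eqn:Light}. If $\nu<1/10$, use $p_1\geq1-\nu/2$ and $p_0\leq1-\beta/2$. Both $F$ and $(1-p_1)g_1$ are at most $g_0/2$, so the cap on the tax gives $\ell_1\leq g_0/4$. The difference is then at least $2/5-1/4-1/36>1/9$.

In this range, each jump of the club is upward with probability at least $1/2+1/(36L)$. By the gambler's ruin estimate, whp the club never falls to half of its present size. Meanwhile $\G g_0\leq-g_0/(36L^2)$, so whp the free group is empty after a further time $L^4$. Since $t_3+L^4=o(\theta)$, this and \cref{eqn:Escape} prove part (i). We have also shown that whp $\beta\geq L^{-\alpha}/3$ at all times.

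Under the hypothesis of part (iii), $T(\alpha)\sim(\alpha/\alpha_0)T_N$. The lower bound just obtained then holds for every $\alpha\in(\alpha_0,1)$. For $\alpha<\alpha_0$, \cref{lem:Erosion}(b) and \cref{eqn:Escape} show that whp $\beta$ falls to $L^{-\alpha}$. This proves part (iii).

\subsection{Above the Critical Tax}

Assume $\liminf\bar\kappa/\kappa_c>1$. Choose $\alpha\in(1,2]$ and $\epsilon>0$ with $T(\alpha)\leq(s_*-3\epsilon)\theta$ for large $N$. Then \cref{eqn:Heavy} holds. By \cref{lem:NotBefore}, there is an $R\geq1$ such that whp $M<Rm$ up to time $(s_*-\epsilon)\theta$. By \cref{lem:Erosion}(b), whp $\sigma_\alpha\leq(s_*-2\epsilon)\theta$. Apply \cref{lem:Small}(a) at time $\sigma_\alpha$, with $u=\epsilon\theta$. Whp, at time $\sigma_\alpha+\epsilon\theta$,
\begin{equation*}
M<Rm\qquad\text{and}\qquad K\leq\frac N{\theta L^q},\qquad\text{where }q=\frac{1+\alpha}2>1.
\end{equation*}

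Too few decoys now remain. As long as $M\leq2Rm$, we have $\beta\leq2RmK/N=o(1)$, and so $af\geq\Lambda L^q/6$. Hence $1/a+g_i/(af)=o(\theta)$, and \cref{eqn:Loss} gives $\theta\ell_i/g_i\to\infty$ uniformly over the clubs. The gain $p_i-\mean S$ is at most $3R/\theta$, so every club has $r_i\leq-4/\theta$.

By \cref{eqn:Exp}, each $e^{3g_i/\theta}$ is a supermartingale until $M$ exceeds $2Rm$. The probability that this ever happens is at most $Ne^{-3RL}\leq N^{-1/2}$. Otherwise no grand club can form, and the chain ends with every agent free. This proves part (ii) and completes the proof of \cref{thm:Main}.

\section{Conclusions and Future Directions}\label{sec:Conclusions}

We determined, for large populations with many founders, how much tax and cheating allow a dining club to grow from one member to the whole population. The outcome is a race between a rare fluctuation in one club and the erosion of all the others. Below the threshold in \cref{eqn:Critical}, the failing clubs occupy the freeloaders for long enough that the winner is not delayed to first order. Above it, they are gone too soon. In particular, any fixed positive tax and cheating rates whp prevent a grand club from forming in this model, although \cite{HBG23} shows that under the equalizing tax a large enough club is stable.

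The threshold is asymptotic. Because it involves $\ln\ln N$, it should not be expected to be accurate for the populations of one or two hundred agents simulated in \cite{HBG23,HG25}. It also relies on two modelling choices. Freeloaders pick clubs uniformly, and agents imitate with a probability linear in the difference of mean meal sizes, whereas the simulations in \cite{HBG23} always copy the better-fed agent.

Both choices suggest further questions. Freeloaders who pick clubs in proportion to their size would not be diverted by decoys, and we expect the factor $\ln\ln N$ to disappear in that case. It would also be useful to find the width of the critical window, and the threshold when the number of founders is $o(N)$ or when new clubs are founded continually.

\end{document}
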